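# Unlimited Sampling with Unknown Folding Transients: Almost Sure Recovery of Noisy Stationary Bandpass Signals at Alias-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undersampling lets a modulo analog-to-digital converter (ADC) run at a rate set by the bandwidth of a bandpass input. The folds, however, occur at a rate set by the carrier. Each fold takes time to settle, so a positive fraction of the samples, possibly close to one, falls inside transients. Existing guarantees for bandpass modulo sampling assume that transients are absent. We remove this assumption for stationary ergodic inputs that contain an independent, arbitrarily weak Gaussian noise floor in the passband. At every rate strictly inside a classical bandpass sampling wedge, the folded samples determine such an input, noise floor included, almost surely. The transients may have any finite duration and any piecewise smooth shape, provided that a positive fraction of the samples meets one at a point of non-zero slope. The decoder needs no knowledge of the thresholds, the hysteresis, the fold heights or the transient shape. For compact families of modulo-hysteresis circuits, we also prove that consistent reconstruction from a long, slightly corrupted record is accurate on average. The results establish identifiability and qualitative stability; they do not give an efficient algorithm.

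**Index Terms.** Analog-to-digital conversion, bandpass sampling, folding transients, hysteresis, information dimension, modulo sampling.

## I. Introduction

An ADC is limited both in range and in speed. The **Unlimited Sensing Framework** (USF) [1] addresses the first limit by folding the input before it is sampled. Bandpass sampling [2] addresses the second by letting a high-frequency band alias onto vacant frequencies. Shtendel, Florescu and Bhandari [3] showed that the two can be combined, and asked whether the combination works for the folding architectures found in hardware.

**Related Work on Unlimited Sampling.** With ideal folds, finite-energy bandlimited signals are determined at any rate above Nyquist [4], [5], and recovery is stable under an energy bound [6]. These results use the fact that such signals eventually stop folding.

For bandpass inputs, [3] requires oversampling the aliased signal by a factor of $2\pi e$. The subsequent work [7] permits more general band positions and several bands, with ideal folds and a fold-free initial segment. The Fourier–Prony method [8] tolerates unknown fold heights, at a cost of two extra samples per jump of the sampled residual.

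Florescu, Krahmer and Bhandari [9] introduced a model with hysteresis and transients; see [10] for a recent generalization. Their recovery guarantee requires several samples between consecutive folds, so its sampling rate grows with the product of amplitude and highest frequency. When [3] applies this model to undersampled signals, the transient duration is set to zero.

**Motivation.** Undersampling slows the clock but not the folding. An input of amplitude $\rho\lambda$ and frequency $\Omega$ crosses the folding levels on the order of $\rho\Omega$ times per second. If each fold lasts $\alpha$ seconds, a fraction of order $\min(1,\alpha\rho\Omega)$ of the samples is affected, however the clock is set. Operating folding circuits at high frequencies is a current hardware problem [7], [11].

A transient sample depends on when the waveform crossed a level *between* sampling instants. It is no longer congruent to the input sample, and that congruence underlies the time-domain theory in [3]. This leads to three questions.

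- **Q1)** Do transients force a higher sampling rate than linear bandpass sampling needs?
- **Q2)** Must their shape, or the other circuit parameters, be known?
- **Q3)** Does recovery survive finite records and measurement errors?

**Contributions.** We consider stationary ergodic inputs with an independent in-band Gaussian noise floor, sampled at an alias-free rate.

1. Suppose the transients have finite duration, are piecewise $C^1$, and are sampled with positive probability where their slope is non-zero. Then one decoder, which knows only the band and the sampling period, recovers the input almost surely (Theorem 1). There is no bound on the amplitude or on the number of folds per sample.
2. This applies to the generalized modulo of [3], [9] for every $\alpha>0$ (Corollary 1). Transients even remove an ambiguity from which the ideal modulo suffers (Section IV).
3. Within a compact family of such circuits, every power-bounded signal that approximately explains a long record is close to the input on average (Theorem 2).

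The guarantees in [3], [7], [9] are deterministic and come with fast algorithms. Ours have neither feature.

The proof counts degrees of freedom by information dimension [12], [13], one scale at a time as in [14]. It then moves the passband into the complex plane, where recent events dominate older ones. This step borrows from the complex quasimomentum argument of Thomas [15] and the subharmonicity argument of Herman [16].

## II. Folding Architectures with Transients

Time is measured in sampling periods, so $T_{\mathsf S}=1$ unless it is displayed.

### A. Generalized Modulo ($\mathscr M_{\mathsf H}$)

**Acquisition.** Let $\lambda>0$, $0\le h<2\lambda$ and $\lambda_h=\lambda-h/2$. The circuit holds an integer state $N(t)$. The state increases by one when $g-2\lambda_hN$ would rise above $\lambda$, and decreases by one when it would fall below $-\lambda$. If the jumps occur at times $\tau_p$ with signs $\pm$, the samples are

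$$
y[k]=g(k)-2\lambda_hN(k-\alpha)-\sum_{k-\alpha<\tau_p\le k}\pm\,2\lambda_h\,q\Big(\frac{k-\tau_p}{\alpha}\Big). \tag{1}
$$

Here $\alpha>0$ is the transient duration and $q\in C^1[0,1]$ is its shape, with $q(0)=0$ and $q(1)=1$. The model of [3], [9] has $q(s)=s$. Transients can take the output outside $[-\lambda,\lambda]$, and we assume that it is not clipped.

### B. General Folding Models

We keep only the local structure of (1).

**Definition 1 (Folding Model).** A *folding model* consists of a duration $\alpha>0$, a countable set $\mathcal R\subset\mathbb R$ of settled residues, and countably many pairs $(\ell_j,\phi_j)$. Each $\ell_j$ is a real level, and each step response $\phi_j:[0,\alpha]\to\mathbb R$ is $C^1$ outside a finite set.

A pair $(g,y)$ *obeys* the model if, for every $k\in\mathbb Z$, there are $r\in\mathcal R$ and a finite *fold list* $(j_p,s_p)_p$, with delays $s_p\in[0,\alpha]$, such that each $k-s_p$ is an isolated zero of $g-\ell_{j_p}$ and

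$$
y[k]=g(k)-r-\sum_p\phi_{j_p}(s_p). \tag{2}
$$

The definition does not say which crossings trigger folds. It therefore allows any hysteresis rule, as well as uneven levels, level-dependent fold heights and ringing.

### C. Signal Model

Let $\mathcal K$ be a symmetric finite union of compact intervals of positive length, with $0\notin\mathcal K$. A *bandpass function* is a real function of polynomial growth whose Fourier transform is supported in $\mathcal K$. Such a function is entire, and it is constant only if it is zero. Stationarity always refers to integer shifts.

**(A1) Alias-free sampling.** No two distinct points of $\mathcal K$ differ by a multiple of $2\pi$. For the single band $\pm[\Omega_{\mathsf L},\Omega_{\mathsf U}]$, this is the interior of a wedge of [2]:

$$
\frac{\pi(P-1)}{\Omega_{\mathsf L}}<T_{\mathsf S}<\frac{\pi P}{\Omega_{\mathsf U}}\quad\text{for some integer }P\ge1 .
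$$

**(A2) Noise floor.** The input is $g=u+v$. Here $u$ is any stationary ergodic random bandpass function with $\mathbb E\,u(0)^2<\infty$. The process $v$ is centered Gaussian and independent of $u$, with flat spectrum on $\mathcal K$ and variance $\sigma^2>0$.

**(A3) Visible transients.** The pair $(g,y)$ obeys a folding model. The processes $u,v,y$ and the fold lists are jointly stationary and ergodic, and the delays in each list are distinct. With positive probability, the list at $k=0$ contains a pair $(j,s)$ such that $0<s<\alpha$, $\phi_j$ is $C^1$ near $s$, and $\phi_j'(s)\ne0$.

The aim is to recover $g$, which is what a linear ADC of infinite range would deliver.

## III. Towards Computational Demodulation from Transient Samples

Assume (A1) and put $\mu=|\mathcal K|/2\pi$. Modulo $2\pi$, the set $\mathcal K$ is a union of disjoint closed arcs, so it misses an open arc. Denote the length of that arc by $2\pi\kappa>0$.

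For small $\gamma>0$, the closed $\gamma$-neighborhood $\mathcal K^\gamma$ is also alias-free. Hence every bandpass function satisfies

$$
f(t)=\sum_{k\in\mathbb Z}f(k)\,\psi(t-k),\qquad t\in\mathbb C, \tag{3}
$$

where $\widehat\psi$ is smooth, equals one near $\mathcal K$, and is supported in such a neighborhood.

We use three classical facts. Below, $H$ denotes entropy, $\mathcal H$ entropy rate, and $I$ mutual information.

- **(F1)** *Beurling's sampling theorem* ([17]; this uniform version is [6, Theorem 3.1]). Suppose $\Lambda\subset\mathbb Z$ has at least $DL$ points in every interval of a given length $L$. Let $\mathcal I$ be an interval with $|\mathcal I|<2\pi D$. Then $\int|f|^2\le C\sum_{k\in\Lambda}|f(k)|^2$ for all $f\in L^2$ with spectrum in $\mathcal I$, where $C$ depends only on $D$, $L$ and $|\mathcal I|$.
- **(F2)** *Pinsker's formula* [18]. Jointly stationary discrete sequences $X,Y$ with $H(X_0),H(Y_0)<\infty$ satisfy $\mathcal H(X,Y)=\mathcal H(Y)+\lim_n\frac1nH(X_1^n\mid Y)$, where the conditioning is on the whole sequence $Y$.
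- **(F3)** *Gaussian rate–distortion* [19]. If $\hat v_1^n$ approximates the samples $v_1^n$ with mean squared error at most $\delta^2$ per sample, then $\liminf_n\frac1nI(v_1^n;\hat v_1^n)\ge\mu\log(\sigma/\delta)$.

**From Degrees of Freedom to Uniqueness.** Two signals with the same output have $2\mu$ degrees of freedom per sample between them. The noise floor uses $\mu$ of these, so the pair can satisfy at most $\mu$ independent equations per sample. We show that two different signals would have to satisfy more.

### A. The Rank of Time-Varying Equations

All stationary sequences in this subsection are functions of one ergodic process.

**Definition 2 (Rank Density).** A *symbol* is a stationary sequence $m=(m_k)$ of $2\times2$ matrices of entire functions. With $\mathcal K_n=\mathcal K\cap\frac{2\pi}n\mathbb Z$, form the block matrix

$$
\mathbf M_n(m)=\Big[n^{-1/2}e^{\jmath\omega k}\,m_k(\omega)\Big]_{1\le k\le n,\ \omega\in\mathcal K_n}.
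$$

The *rank density* $\operatorname{rk}(m)$ is the supremum of all $\beta$ with the following property: for some $t>0$, with probability tending to one, $\mathbf M_n(m)$ has at least $\beta n$ singular values that are at least $t$.

By (A1), the matrix $[n^{-1/2}e^{\jmath\omega k}]$ has orthonormal columns. Put $R=1+\max\mathcal K$ and $\|m_k\|_*=\max_{|\omega|\le2R}\|m_k(\omega)\|$, where $\omega$ is complex. Expanding $m_k$ in powers of $\omega$ and using Cauchy's estimates gives

$$
\|\mathbf M_n(m)\|\le2\max_{1\le k\le n}\|m_k\|_* . \tag{4}
$$

The same bound holds with a small neighborhood of $\mathcal K$ in place of $\mathcal K$. We also use repeatedly that changing $l$ rows of a matrix changes the number of singular values above a given threshold by at most $l$.

**Lemma 1.** *(i) The rank density is unchanged if the rows of $m_k$ are multiplied by non-zero stationary scalars, or its columns by non-zero constants.*

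*(ii) If $m^{(x)}_0\to m_0$ locally uniformly almost surely as $x\to\infty$, then $\operatorname{rk}(m)\le\liminf_x\operatorname{rk}(m^{(x)})$.*

*Proof.* Fix $\gamma>0$.

(i) By the ergodic theorem there is $C$ such that, with probability tending to one, all but $\gamma n$ row factors have modulus in $[1/C,C]$. On the rows with such factors, the singular values change by a bounded factor. The same is true for column scalings.

(ii) Let $\beta<\operatorname{rk}(m)$, with threshold $t$. For large $x$ we have $\mathbb P(\|m_0^{(x)}-m_0\|_*>t/4)<\gamma$. By (4), with probability tending to one, the two block matrices differ by a matrix of norm at most $t/2$ plus a matrix with at most $2\gamma n$ non-zero rows. Hence $\operatorname{rk}(m^{(x)})\ge\beta-2\gamma$. ∎

**Lemma 2.** *Let $G_k$ and $E_k$ be stationary events with $\mathbb P(G_0)>1-\kappa$ and $\mathbb P(E_0)>0$. Let $s_k$ be a bounded real stationary sequence. Then the symbol with rows*

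$$
\mathbf 1_{G_k}\,(0,\ 1)\qquad\text{and}\qquad\mathbf 1_{E_k}\,(e^{-\jmath\omega s_k},\ 0) \tag{5}
$$

*has rank density strictly greater than $\mu$.*

*Proof.* After reordering, $\mathbf M_n$ is block diagonal, with one block for each type of row.

The $E$-block has bounded norm by (4), and its squared Frobenius norm is $(\mu\,\mathbb P(E_0)+o(1))n$. Hence, for some $c>0$, it has at least $cn$ singular values that are at least $c$.

It remains to show that the $G$-block contributes $\mu$. Choose $p$ with $1-\mathbb P(G_0)<p<\kappa$, and fix $\gamma>0$. Call a segment of $b$ consecutive indices *deficient* if $G_k$ fails at more than $pb$ of them. For large $b$ this has probability less than $\gamma$. Averaging over the $b$ alignments shows that, with probability tending to one, $[1,n]$ can be cut into segments so that the deficient ones and the two incomplete end segments contain at most $2\gamma n$ indices.

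Add these indices to $\{k:G_k\text{ holds}\}$ and extend the result $n$-periodically to a set $\Lambda$. Every interval of length $L$ contains at least $(1-p)(L-2b)$ points of $\Lambda$.

Modulo $2\pi$, the frequencies in $\mathcal K_n$ lie in an interval of length $2\pi(1-\kappa)<2\pi(1-p)$. Take a trigonometric polynomial with these frequencies, multiply it by $\psi(\epsilon t)$, apply (F1) with a slightly larger interval, and let $\epsilon\to0$. This shows that the matrix $[n^{-1/2}e^{\jmath\omega k}]$ with rows in $\Lambda\cap[1,n]$ has all $|\mathcal K_n|$ singular values bounded below, independently of $n$. Removing the added rows loses at most $2\gamma n$ of them. Since $|\mathcal K_n|=\mu n+O(1)$, choosing $2\gamma<c$ finishes the proof. ∎

### B. Counting Equations at Complex Frequencies

Fix a radius $A>0$. Let $\mathbb A$ be the separable real Banach space of functions that are continuous on the disc $|t|\le A$, holomorphic inside it, and real on the real axis, with the maximum norm. For an entire function $f$, write $f_k=f(k+\cdot)$, restricted to this disc.

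Let $Z=(g,f)$, where $g$ satisfies (A2) and $f$ is a random bandpass function with $\mathbb Ef(0)^2<\infty$. A *constraint system* for $Z$ consists of countably many $C^1$ maps $\Gamma_j:O_j\to\mathbb R^2$, on open sets $O_j\subset\mathbb A^2$, and random indices $J_k$. We require that $(u,v,f,J)$ be stationary and ergodic and that, almost surely,

$$
Z_k\in O_{J_k}\quad\text{and}\quad\Gamma_{J_k}(Z_k)=0 .
$$

Its symbol is defined by $m_k(\omega)\mathbf c=D\Gamma_{J_k}(Z_k)[\mathbf c\,e^{\jmath\omega\,\cdot}]$ for $\mathbf c\in\mathbb C^2$, with the derivative extended complex-linearly.

**Lemma 3 (Constraint Counting).** *The symbol of a constraint system satisfies $\operatorname{rk}\big(m(\cdot+\xi_0)\big)\le\mu$ for every $\xi_0\in\mathbb C$.*

*Proof.* Let $0<\beta<\operatorname{rk}(m(\cdot+\xi_0))$, and fix a small $\gamma>0$. The constants in $O(\gamma)$ below depend only on $\mathcal K$.

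*Step 1: Truncation.* Retain finitely many indices $j$, and compact sets $C_j\subset O_j$, so that with probability greater than $1-\gamma$ the index $J_k$ is retained and $Z_k\in C_{J_k}$. Call such $k$ *good*.

Let $\mathbf M_n(\xi)$ be the block matrix of $m_k(\cdot+\xi)$, with two changes: the rows of all other $k$ are set to zero, and $\omega$ ranges over $\mathcal K^{2\gamma}\cap\frac{2\pi}n\mathbb Z$. For large $n$ it has $(2\mu+O(\gamma))n$ columns. By (4) there is $C\ge1$ such that $\|\mathbf M_n(\xi)\|\le C$ on the disc $|\xi|\le|\xi_0|+2$.

By the choice of $\beta$, there is $t_0\in(0,1)$ such that, with probability tending to one, $\mathbf M_n(\xi_0)$ has at least $N=\lfloor(\beta-2\gamma)n\rfloor$ singular values that are at least $t_0$.

*Step 2: Return to real frequencies.* Let $\varsigma_1(\xi)\ge\varsigma_2(\xi)\ge\cdots$ be the singular values of $\mathbf M_n(\xi)$. For $t\in(0,1)$, put

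$$
\Phi_n(\xi)=\frac1n\,\mathbb E\sum_{i\le N}\log\frac{\max(\varsigma_i(\xi),t)}{C}.
$$

This function is continuous and non-positive on the disc. It is subharmonic, because

$$
\sum_{i\le N}\log\max(\varsigma_i,t)=\max_{0\le l\le N}\Big(\log\big\|{\textstyle\bigwedge^l}\mathbf M_n(\xi)\big\|+(N-l)\log t\Big)
$$

and the exterior powers are holomorphic in $\xi$. By Step 1, $\liminf_n\Phi_n(\xi_0)\ge-2\log(C/t_0)$.

The maximum principle gives $\Phi_n(\xi_0)\le\varpi\max_{[0,\gamma]}\Phi_n$, where $\varpi>0$ is the harmonic measure of the segment $[0,\gamma]$ in the slit disc, seen from $\xi_0$. (Take $\varpi=1$ if $\xi_0$ lies on the segment.) So, for large $n$, there is a deterministic $\xi_n\in[0,\gamma]$ with $\Phi_n(\xi_n)\ge-C_1$, and $C_1$ does not depend on $t$.

The expected number of $i\le N$ with $\varsigma_i(\xi_n)<t$ is therefore at most $C_1n/\log(1/t)$. Fix $t$ so that this is at most $\gamma n$. Let $\mathcal N_n$ be the span of the right singular vectors of $\mathbf M_n(\xi_n)$ with singular value below $t$, including the kernel. Its dimension $d_n$ satisfies

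$$
\mathbb E\,d_n\le(2\mu-\beta+O(\gamma))\,n . \tag{6}
$$

*Step 3: Nearby solutions lie near a subspace.* Define $Q^\delta[k]=\lfloor Z(k)/\delta\rfloor\in\mathbb Z^2$. Let $J'_k$ equal $J_k$ if that index is retained, and a blank otherwise.

Fix a realization. Let $\hat Z$ be any pair of bandpass functions that has the same sequence $Q^\delta$ and satisfies the constraints named by $J'$. The samples of $W=(\hat Z-Z)/\delta$ lie in $[-1,1]^2$, so (3) bounds $W$ uniformly on the strip $|\operatorname{Im}t|\le A$. Since each $\Gamma_j$ is $C^1$ and each $C_j$ is compact,

$$
\big|D\Gamma_{J_k}(Z_k)[W_k]\big|\le\eta(\delta)\quad\text{for all good }k, \tag{7}
$$

where $\eta(\delta)$ is deterministic and tends to zero with $\delta$.

Let $\chi_n$ be the convolution of $\mathbf 1_{[0,n]}$ with a fixed Schwartz function of integral one and spectrum in $[-\gamma,\gamma]$. By Poisson summation,

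$$
W^\circ(t):=\sum_{l\in\mathbb Z}e^{-\jmath\xi_nln}(\chi_nW)(t+ln)=n^{-1/2}\sum_\omega\mathbf c_\omega e^{\jmath(\omega+\xi_n)t},
$$

where $\omega$ ranges over $\mathcal K^{2\gamma}\cap\frac{2\pi}n\mathbb Z$. The difference $W^\circ-W$ decays rapidly away from the ends of $[0,n]$, so $\sum_{k=1}^n\|W_k^\circ-W_k\|^2=O(1)$, uniformly in $W$ and $n$. With (7), this gives

$$
\|\mathbf M_n(\xi_n)\mathbf c\|\le\eta(\delta)\sqrt n+O(1).
$$

Thus $\mathbf c$ is within $t^{-1}(\eta(\delta)\sqrt n+O(1))$ of $\mathcal N_n$. The map from $\mathbf c$ to the samples $(W^\circ(k))_{k=1}^n$ is an isometry.

Now fix $L\ge2$. For all sufficiently small $\delta$ and large $n$, the real vector $\mathbf w=(W(k))_{k=1}^n$ is within $\sqrt n/(2L)$ of a complex subspace $\mathcal V$ of dimension $d_n$. This subspace does not depend on $\hat Z$.

We can replace $\mathcal V$ by a real subspace. Let $\Pi$ be the projection onto $\mathcal V^\perp$. Let $\mathcal V_{\mathbb R}$ be spanned by the eigenvectors, with eigenvalue below $1/2$, of the real quadratic form $\mathbf x\mapsto\|\Pi\mathbf x\|^2$. Every non-zero $\mathbf z$ in the complexification of $\mathcal V_{\mathbb R}$ satisfies $\|\Pi\mathbf z\|<\|\mathbf z\|$, so it has a non-zero projection onto $\mathcal V$. Hence $\dim\mathcal V_{\mathbb R}\le d_n$. Moreover,

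$$
\operatorname{dist}(\mathbf w,\mathcal V_{\mathbb R})\le\sqrt2\,\|\Pi\mathbf w\|\le\sqrt n/L .
$$

*Step 4: Entropy.* Since $\|\mathbf w\|\le\sqrt{2n}$, the possible vectors $\mathbf w$ are covered by $(4L)^{d_n}$ balls of radius $2\sqrt n/L$. By comparison of volumes, each ball meets at most $C_0^n$ cells of a cubic grid of side $1/L$ in $\mathbb R^{2n}$, where $C_0$ is absolute.

So, given the sequences $Q^\delta$ and $J'$, the block $(Q^{\delta/L}[k])_{k=1}^n$ takes at most $C_0^n(4L)^{d_n}$ values. By (F2) and (6), for all sufficiently small $\delta$,

$$
\mathcal H(Q^{\delta/L})\le\mathcal H(Q^\delta)+(2\mu-\beta+O(\gamma))\log L+\mathcal H(J')+C_2, \tag{8}
$$

with $C_2$ absolute. The entropies are finite because $Z(0)$ has finite variance.

On the other hand, $Q^\delta$ and $u$ determine each sample of $v$ to within $\delta$, and $u$ is independent of $v$. Hence (F3) gives $\mathcal H(Q^\delta)\ge\mu\log(\sigma/\delta)$. Iterating (8) along $\delta,\delta/L,\delta/L^2,\dots$ and comparing growth rates yields

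$$
\mu\log L\le(2\mu-\beta+O(\gamma))\log L+\mathcal H(J')+C_2 .
$$

Let $L\to\infty$ and then $\gamma\to0$. This gives $\beta\le\mu$. ∎

Lemmas 1–3 combine into the principle that we shall apply three times.

> **(★)** Take the symbol of a constraint system, replace $\omega$ by $\omega-\jmath x$, and rescale its rows and columns as in Lemma 1(i). The result cannot converge, as $x\to\infty$, to a symbol of the form in Lemma 2.

The order and signs of the rows and columns do not matter here, nor do zero rows.

### C. Undersampling with Unknown Transients

**Theorem 1 (Bandpass Sampling Through Transients).** *Assume (A1)–(A3). Let $\tilde g$ be a random bandpass function with $\mathbb E\tilde g(0)^2<\infty$, jointly stationary with $(g,y)$. Suppose that $(\tilde g,y)$ almost surely obeys some fixed folding model, possibly different from the true one. Then $\tilde g=g$ almost surely.*

*Consequently, there is a map $\mathscr D$, depending only on $\mathcal K$ and $T_{\mathsf S}$, such that $\mathscr D(y)=g$ almost surely for every input and circuit satisfying (A2) and (A3).*

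*Proof.* Couple $\tilde g$ to $u$, $v$ and the true fold lists, conditionally independently given $(g,y)$. Then pass to an ergodic component. The true acquisition is ergodic, so its law is the same in almost every component. Take $A$ larger than both transient durations.

*Step 1: Local equations.* Let $-s$ be a zero of $f-\ell$ of multiplicity $d+1$, where $f\in\mathbb A$ and $0<s<A$. Then $-s$ is a simple zero of $(f-\ell)^{(d)}$. By the implicit function theorem, $s$ extends to a $C^1$ *delay function* $S$ near $f$, with

$$
DS(f)[\varphi]=\frac{\varphi^{(d)}(-s)}{f^{(d+1)}(-s)} . \tag{9}
$$

Since $\mathbb A\times\mathbb R$ is separable, countably many delay functions represent all such pairs $(f,s)$ for the levels of the two models.

In (2), absorb into $r$ every term whose delay is an endpoint of $[0,\alpha]$ or an exceptional point of its step response. Then $r$ still ranges over a countable set. Each sample now has the form $y[k]=F(g_k)$, where

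$$
F(f)=f(0)-r-\sum_p\phi_{j_p}(S_p(f))
$$

is one of countably many $C^1$ maps on open subsets of $\mathbb A$. Likewise, $y[k]=\tilde F(\tilde g_k)$.

At each $k$, choose the first $F$ that represents the true fold list and the first $\tilde F$ that represents a valid list for $\tilde g$. These choices are stationary, and they give the *main equation*

$$
F(g_k)-\tilde F(\tilde g_k)=0 . \tag{10}
$$

Put $a_k(\omega)=DF(g_k)[e^{\jmath\omega\,\cdot}]$. By (9),

$$
a_k(\omega)=1-\sum_p\frac{\phi'_{j_p}(s_p)}{g^{(d_p+1)}(k-s_p)}\,(\jmath\omega)^{d_p}e^{-\jmath\omega s_p}. \tag{11}
$$

Define $b_k$ in the same way from $\tilde F$ and $\tilde g$. All remaining delays are positive, so $a_k(\omega-\jmath x)\to1$ and $b_k(\omega-\jmath x)\to1$ locally uniformly as $x\to\infty$.

*Step 2: No fixed delay has positive probability.* Fix $s\in(0,A)$ and a level $\ell$. We have $\mathbb P(g(-s)=\ell)=0$ by (A2).

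Suppose that $E_k=\{\tilde g(k-s)=\ell\}$ has positive probability. For $Z=(g,\tilde g)$, take the constraint system consisting of (10) and, on $E_k$, the equation $\tilde g(k-s)=\ell$. Off $E_k$, the second equation is $0=0$. The symbol has rows

$$
(a_k,\ -b_k),\qquad\mathbf 1_{E_k}(0,\ e^{-\jmath\omega s}).
$$

Shift by $-\jmath x$, divide the second column by $x$, and multiply the second row by $xe^{xs}$. The rows converge to $(1,0)$ and $\mathbf 1_{E_k}(0,e^{-\jmath\omega s})$, contrary to (★).

There are countably many levels. Hence any fixed $s>0$ occurs as a delay of either signal with probability zero.

*Step 3: The two linearizations agree.* From now on use $Z=(g,w)$, where $w=\tilde g-g$. In these variables, (10) contributes the row $(a_k-b_k,\ -b_k)$.

The constant terms of $a_k$ and $b_k$ cancel. So $a_k-b_k$ is a finite sum of terms $P_s(\omega)e^{-\jmath\omega s}$, with polynomials $P_s$ and distinct delays $s>0$. Let $\theta_k$ be the least $s$ with $P_s\neq0$, and put $\theta_k=\infty$ if $a_k=b_k$.

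Suppose that $\mathbb P(\theta_0<\infty)>0$. By Step 2, the law of $\theta_0$ has no finite atoms. We can therefore choose $s_0$ with

$$
0<\mathbb P(\theta_0<s_0)<\kappa .
$$

Shift by $-\jmath x$ and multiply the first column by $e^{xs_0}$.

- If $\theta_k>s_0$, the row converges to $(0,-1)$.
- If $\theta_k<s_0$, its first entry is asymptotic to $c\,x^de^{x(s_0-\theta_k)}e^{-\jmath\omega\theta_k}$ for some $c\ne0$ and $d\ge0$. After division by $c\,x^de^{x(s_0-\theta_k)}$, the row converges to $(e^{-\jmath\omega\theta_k},0)$.

This contradicts (★), with $G_k=\{\theta_k>s_0\}$ and $E_k=\{\theta_k<s_0\}$. Hence $a_k=b_k$ almost surely, and the main row is $(0,-b_k)$.

*Step 4: The signals agree to infinite order at a fold.* By (A3), with positive probability, (11) contains a delayed term with a non-zero coefficient. The other terms cannot cancel it, because the true delays are distinct. As $a_k=b_k$, its delay $s$ is also a delay of $\tilde g$. Both signals are then at folding levels at time $k-s$, so $w(k-s)$ belongs to a fixed countable set.

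Consequently there are one delay function $S$, with domain $O$, and one constant $c_0$ such that

$$
E_k^0=\{g_k\in O,\ w(k-S(g_k))=c_0\}
$$

has positive probability. Write $s_k=S(g_k)$ on this event, and put $c_l=0$ for $l\ge1$. We claim that, for every $l\ge0$,

$$
w^{(l)}(k-s_k)=c_l\quad\text{almost surely on }E_k^0 . \tag{12}
$$

This holds for $l=0$. Assume it for $l$, and suppose that

$$
E_k=E^0_k\cap\{w^{(l+1)}(k-s_k)\neq0\}
$$

has positive probability. Add (12) to the main equation on $E_k$. By (9), the symbol has rows

$$
(0,\ -b_k),\qquad\mathbf 1_{E_k}\big(\zeta_k(\jmath\omega)^de^{-\jmath\omega s_k},\ (\jmath\omega)^le^{-\jmath\omega s_k}\big),
$$

where $\zeta_k=-w^{(l+1)}(k-s_k)/g^{(d+1)}(k-s_k)\ne0$ on $E_k$.

Shift by $-\jmath x$, multiply the first column by $x^{l+1}$, and on $E_k$ divide the second row by $\zeta_kx^{d+l+1}e^{-xs_k}$. The rows converge to $(0,-1)$ and $\mathbf 1_{E_k}(e^{-\jmath\omega s_k},0)$, contrary to (★). This proves (12) for $l+1$.

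On $E^0_0$, all derivatives of the entire function $w$ thus vanish at one point. So $w$ is constant, and being bandpass it is zero. The event $\{w\equiv0\}$ is shift-invariant and has positive probability. By ergodicity it has probability one.

*Step 5: The decoder.* Take two acquisitions satisfying (A2) and (A3) whose outputs have the same law. Couple them so that the outputs coincide and the inputs are conditionally independent given the output. By what we have proved, the inputs coincide.

For two copies of one acquisition, this says that $g$ is almost surely a Borel function of $y$. For two different acquisitions, it says that this function depends, up to a null set, only on the law of $y$. Choose one such function for each output law. By the ergodic theorem, almost every realization of $y$ determines its law. The map $\mathscr D$ applies the corresponding function to $y$. ∎

**Corollary 1 (Generalized Modulo Recovery).** *Assume (A1) and (A2). For every $\lambda>0$, $0\le h<2\lambda$, $\alpha>0$ and shape $q$, the steady-state samples (1) determine $g$ almost surely, without knowledge of $\lambda$, $h$, $\alpha$ or $q$.*

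*Proof.* Equation (1) is a folding model with levels $\pm\lambda+2\lambda_h\mathbb Z$, residues $2\lambda_h\mathbb Z$ and step responses $\pm2\lambda_hq(s/\alpha)$. Its folds occur at distinct times. The pair $(u,v)$ is ergodic, because $u$ is ergodic and $v$ is independent and mixing.

Each increment of $g$ has a non-degenerate independent Gaussian component. So, on any given interval, $g$ rises by more than $2\lambda$ with positive probability. Such a rise forces a fold. At the maximum of $g$ on that interval, the state equals $\lceil(g-\lambda)/2\lambda_h\rceil$, whatever its earlier value.

By ergodicity, such rises occur arbitrarily far in the past. The steady state is therefore a well-defined, time-invariant function of $g$, and the acquisition is stationary and ergodic.

Finally, $q$ is not constant, so $q'(s/\alpha)\neq0$ on some interval $[s_1,s_2]\subset(0,\alpha)$. With positive probability a fold occurs in $[-s_2,-s_1]$. Thus (A3) holds. ∎

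### D. Recovery from Finite, Corrupted Records

Theorem 1 compares stationary explanations of an infinite record. We now allow arbitrary explanations of one finite record.

Let $\mathfrak C$ be a compact set of parameters $(\lambda,h,\alpha,q)$ with $0\le h<\lambda$ and $\alpha>0$, where $q$ carries the $C^1$ topology. For $B>0$, consider the power bound

$$
\sum_{k\in\mathbb Z}\frac{\tilde g(k)^2}{1+k^2/n^2}\le Bn . \tag{13}
$$

**Theorem 2 (Consistent Reconstruction).** *Assume (A1)–(A3). For every $\mathfrak C$, $B$ and $\epsilon>0$ there is $\delta>0$, which may depend on the law of the acquisition, such that the following holds almost surely for all large $n$.*

*Let $\tilde g$ be a bandpass function satisfying (13), and let $\tilde y$ be its output under a circuit in $\mathfrak C$, with any initial state. If $|\tilde y[k]-y[k]|\le\delta$ for all but $\delta n$ indices in $[1,n]$, then*

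$$
\frac1n\sum_{k=1}^n|\tilde g(k)-g(k)|\le\epsilon .
$$

*Proof.* Suppose that the claim fails for every $\delta=1/i$. We can then choose realizations $(g^i,y^i)$, lengths $n_i\to\infty$ and counterexamples $(\tilde g^i,\tilde y^i)$. Shift each by a uniformly distributed index in $[1,n_i]$.

By the ergodic theorem, we may arrange that the shifted $(g^i,y^i)$ converge in law to $(g,y)$, with the second moments of $g^i(0)$ bounded. By compactness, we may assume that the circuit parameters converge in $\mathfrak C$.

After the shift, (13) gives $\mathbb E\,\tilde g^i(l)^2\le B(1+(1+|l|)^2)$. The sample sequences are therefore tight in $\ell^2$ with weight $(1+|l|)^{-6}$. By (3), convergence in this space implies locally uniform convergence on $\mathbb C$, and the limit is a bandpass function.

Along a subsequence we obtain a stationary triple $(g,y,\tilde g)$ with $\mathbb E\tilde g(0)^2<\infty$. By Skorokhod's representation and a further subsequence, we may assume almost sure convergence, including $\tilde y^i[k]\to y[k]$ for each $k$.

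Fix $k$. The functions $\tilde g^i$ are uniformly bounded near $k$, so only finitely many levels are involved. The limiting levels are non-zero because $h<\lambda$, so $\tilde g$ is not identically equal to any of them. Hurwitz's theorem then bounds the number of folds in (1) uniformly in $i$. The settled residues are bounded as well.

We can therefore pass to the limit in (2) along a subsequence. Some delays may merge, which Definition 1 permits. Hence $(\tilde g,y)$ obeys the limiting folding model, and Theorem 1 gives $\tilde g=g$.

The differences $\tilde g^i(0)-g^i(0)$ are bounded in $L^2$, so their mean absolute values tend to zero. This contradicts the choice of the counterexamples. ∎

> **Algorithm 1: Recovery by Consistency**
>
> **Input:** measurements $z[1],\dots,z[n]$, the band $\mathcal K$, the family $\mathfrak C$, and $B,\delta>0$.
>
> 1. Find a circuit in $\mathfrak C$ and a bandpass function $\tilde g$ satisfying (13) whose output is within $\delta/2$ of $z$ at all but $\delta n/2$ indices.
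> 2. Return $\tilde g$.

Suppose that the true circuit lies in $\mathfrak C$, that $B>\pi\,\mathbb Eg(0)^2$, and that $|z[k]-y[k]|\le\delta/2$ at all but $\delta n/2$ indices. By the ergodic theorem the true input is then feasible for large $n$. By Theorem 2, every feasible solution has mean absolute error at most $\epsilon$. The measurement errors may be adversarial. The search in Step 1 is non-convex, and we make no claim about its cost.

## IV. Examples

The following examples are analytical; we report no simulations or hardware experiments.

**Sampling Rates.** Take the band $\pm[50\pi,51\pi]$ used in [3], for which the Landau rate corresponds to $T_{\mathsf S}=1$.

- The time-domain conditions of [3] assume $\alpha=0$ and imply $T_{\mathsf S}\le1/(2\pi e)\approx0.059$.
- The fold-separation condition of [9] permits transients. At amplitude $10\lambda$ it requires $T_{\mathsf S}<3.2\times10^{-4}$.
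- For inputs satisfying (A2), Corollary 1 applies with $49/50<T_{\mathsf S}<50/51$, at every amplitude and for every $\alpha>0$.

**Transients Remove an Ambiguity.** Suppose that $\mathcal K$ contains a frequency $\omega_0\equiv\pi/2\pmod{2\pi}$. Let $M$ be uniform on $\{0,1,2,3\}$ and independent of $g$. The stationary tone $2\lambda\cos(\omega_0t+M\pi/2)$ has all its samples in $2\lambda\mathbb Z$, so adding it to $g$ leaves the ideal modulo samples unchanged. Thus Theorem 1 fails without visible transients. By Corollary 1, any $\alpha>0$ restores uniqueness.

**The Noise Floor Cannot Be Omitted.** Let $g$ be a pure tone at the same frequency $\omega_0$, with the same random phase shift and amplitude greater than $\lambda$. Then $g(t+2)=-g(t)$. The circuit (1) is symmetric, so $y[k+2]=-y[k]$. Hence $y$ is itself the sample sequence of an in-band tone, which explains the data with no folds at all. This tone differs from $g$ whenever $y[k]\neq g(k)$ for some $k$.

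## V. Conclusions and Future Work

For stationary ergodic bandpass inputs with a Gaussian noise floor, visible folding transients of finite duration are compatible with every alias-free sampling rate, and the circuit that produces them need not be known. A transient records the time at which its fold occurred. A second signal with the same output must share these times, and the count of degrees of freedom then forces it to agree with the input to infinite order.

*Future Work.* Three problems remain open.

- Theorem 2 is proved by compactness. Explicit bounds on the record length and the noise tolerance are needed.
- An efficient replacement for the search in Algorithm 1 would make the result usable in hardware.
- Definition 1 does not cover transients with infinite tails, or circuits in which an unfinished transient shifts the time of the next fold.

## Appendix

**Frequently Used Symbols**

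| Symbol | Definition |
|---|---|
| $\mathcal K$, $\mu$, $\kappa$ | Passband, occupied fraction of the sampled spectrum, relative length of a spectral gap |
| $g=u+v$ | Input, composed of a signal and a Gaussian noise floor |
| $\tilde g$, $w$ | Competing input, and the difference $\tilde g-g$ |
| $y[k]$ | Folded samples |
| $\ell_j$, $\phi_j$, $\alpha$ | Folding levels, step responses, transient duration |
| $s_p$ | Time from a fold to the sampling instant |
| $f_k$ | The function $f(k+\cdot)$ on the disc of radius $A$ |
| $a_k$, $b_k$ | Frequency responses of the two linearized sample maps |
| $\operatorname{rk}(m)$ | Rank density of a symbol |

**Notation.** We write $\jmath=\sqrt{-1}$, $f^{(l)}$ for the $l$th derivative, $\mathbf 1_E$ for the indicator of $E$, and $X_1^n=(X_1,\dots,X_n)$. Vector norms are Euclidean, and matrix norms are operator norms unless stated otherwise.
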